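\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{Diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{A short proof of the mean-field limit for jump-diffusion consensus based optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kalise, Sharma and Tretyakov that the particle system of jump-diffusion consensus based optimization (CBO) converges in mean square to its mean-field limit. One deterministic inequality bounds the error of the weighted average by the error of $d+2$ ordinary averages of Lipschitz functions. After that, the classical coupling argument applies as it stands, with no stopping times, exceptional events or moment bounds uniform in the number $N$ of particles. It gives a mean-square error of order $1/N$ under second moments only. We also use the inequality to recover convergence of the Euler scheme uniformly in $N$.
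\end{abstract}

\section{Introduction}

Consensus based optimization (CBO) is a derivative-free particle method for the problem
\[
\min_{x\in\R^d} f(x),
\]
where $f$ may be non-convex and non-smooth. It was proposed in \cite{PTTM17} and developed in \cite{CCTT18,CJLZ21}. Each of $N$ particles is attracted to an average of the ensemble formed with the weights $e^{-\alpha f}$, and is perturbed by noise proportional to its distance from that average. Most guarantees for the method concern the McKean--Vlasov equation obtained formally as $N\to\infty$, so this limit has to be justified. The obstacle is that the weighted average is a ratio whose denominator can be arbitrarily small, and it is not globally Lipschitz.

Kalise, Sharma and Tretyakov \cite{KST22} added compound Poisson jumps to the dynamics. Their main result \cite[Theorem 4.7]{KST22} concerns quadratically growing $f$, i.i.d.\ initial positions, and finite fourth moments of the initial positions and jump sizes. It states that the particles $X^i_N$ and the mean-field processes $X^i$ driven by the same noise satisfy
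\begin{equation}\label{eq:kst}
\lim_{N\to\infty}\max_{i\le N}\E|X^i_N(t)-X^i(t)|^2=0,\qquad t\in[0,T].
\end{equation}
This paper contributes the following.
\begin{itemize}
\item[(i)] We give a simpler proof of \eqref{eq:kst}. It consists of a deterministic inequality (Lemma~\ref{lem:key}), the formula for the variance of an i.i.d.\ average (Lemma~\ref{lem:avg}), and Gr\"onwall's lemma (Theorem~\ref{thm:main}).
\item[(ii)] The proof yields more than \eqref{eq:kst}. Second moments suffice, the supremum over time is inside the expectation, and the error is at most $C/N$.
\item[(iii)] The same inequality gives the convergence of the Euler scheme uniformly in $N$ \cite[Theorem 4.10]{KST22}, and an error bound between the scheme and the mean-field limit.
\end{itemize}

The proof in \cite{KST22} stops two particle systems when an empirical fourth moment reaches a level that grows with $N$, and its error bound decays like a power of $1/\ln\ln N$. For models without jumps, convergence in law was obtained by compactness in \cite{HQ21}, and the rate $1/N$ on an event of high probability in \cite{FKR21}. The closest earlier work, and the simplest earlier proof of mean-square convergence known to us, is by Gerber, Hoffmann and Vaes \cite[Theorem 2.6 and Remark 2.7]{GHV23}. It treats diffusions and a wider class of objective functions. It combines a Wasserstein stability estimate for the weighted average, higher moment bounds for the particle system uniform in $N$, a bound on the probability of large excursions, and a result from statistics on ratios of i.i.d.\ sums (Corollary 3.3 and Lemmas 3.5, 2.5 and 3.7 there). The resulting mean-square error is of order $N^{-1/2}$ under four moments and $N^{-1}$ under six. The same strategy, with the same moment thresholds, is followed in \cite{BRV25} for the Euler scheme and in \cite{Hau26} for variants of CBO.

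The proofs in \cite{KST22,GHV23} pass through the weighted average of $N$ independent mean-field processes. They therefore compare two \emph{random} measures, the Lipschitz constant is random, and the event on which it is large must be removed and estimated. We compare the particles directly with the \emph{deterministic} mean-field law, and insert the independent processes only afterwards, inside ordinary averages. Of the four ingredients above, the first is replaced by a sharper inequality with an elementary proof, and the other three are not needed.

Several of the ideas we use are known. The coupling is that of McKean and Sznitman \cite{Szn91}. Linear growth of the weighted average goes back to \cite[Lemma 3.3]{CCTT18}. That a stability estimate needs a moment bound on only one of the two measures was shown in \cite[Corollary 3.3]{GHV23}; one-sided Wasserstein estimates are also used for nonlinear Markov chains in \cite{Vuc26}. The identity \eqref{eq:ratio} below is standard for particle filters and importance sampling with bounded test functions \cite{CD02,APSS17}. What we add is inequality \eqref{eq:key} and its application at the mean-field law. None of the cited results on CBO is used in our proofs.

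Section~\ref{sec:model} recalls the model. Section~\ref{sec:wp} contains the key inequality and, to keep the paper self-contained, well-posedness. Section~\ref{sec:conv} contains the convergence theorems.

We fix $T>0$. The letter $C$ stands for constants that may change between occurrences but do not depend on $N$, $i$, $t\in[0,T]$ or the time step $h$. We write $C_K$ if there is a further dependence on a parameter $K$. We put $\mu(g)=\int g\,d\mu$ and denote the law of $U$ by $\Law_U$.

\section{The CBO model}\label{sec:model}

In Section~\ref{sec:sde} we describe the particle system of \cite{KST22} and its mean-field limit. In Section~\ref{sec:euler} we describe its discretization.

\subsection{Jump-diffusion particle system and mean-field SDEs}\label{sec:sde}

Let $(\mathcal F_t)$ be a filtration satisfying the usual conditions. For $i\ge1$, let $W^i$ be $d$-dimensional $(\mathcal F_t)$-Wiener processes and $J^i$ be $(\mathcal F_t)$-compound Poisson processes, all mutually independent. The jumps have intensity $\lambda$, and their sizes are distributed as a random vector $Z\in\R^d$ with
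\[
\E Z=0,\qquad \E|Z|^2<\infty .
\]
Initial positions are $\mathcal F_0$-measurable. Let $\beta,\sigma,\gamma$ be continuous functions on $[0,T]$, let $\alpha>0$, and suppose that $f_m:=\inf f>-\infty$. The weight and the weighted average of a probability measure $\mu$ are
\[
w(x)=e^{-\alpha(f(x)-f_m)}\in(0,1],\qquad m(\mu)=\frac{\mu(xw)}{\mu(w)},
\]
where $xw$ is the function $x\mapsto xw(x)$. The factor $e^{\alpha f_m}$ cancels in $m$.

For an adapted c\`adl\`ag process $H$ in $\R^d$, put
\[
\I^i[H](t)=-\int_0^t\beta(s)H(s)\,ds+\sqrt2\int_0^t\sigma(s)\diag(H(s))\,dW^i(s)+\int_0^t\gamma(s)\diag(H(s^-))\,dJ^i(s),
\]
where $\diag(u)$ is the diagonal matrix with diagonal $u$. The particle system is
\begin{equation}\label{eq:ps}
X^i_N=X^i_N(0)+\I^i[X^i_N-\bar X_N],\qquad \bar X_N(t)=m\Big(\frac1N\sum_{j=1}^N\delta_{X^j_N(t)}\Big),\qquad i=1,\dots,N,
\end{equation}
and the mean-field SDEs are
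\begin{equation}\label{eq:mf}
X^i=X^i(0)+\I^i[X^i-\bar X],\qquad \bar X(t)=m(\Law_{X^i(t)}).
\end{equation}
Solutions are understood to be adapted and c\`adl\`ag. The $X^i(0)$ are i.i.d., and we drop the index $i$ in \eqref{eq:mf} when one copy is considered.

The map $\I^i$ is linear, and $J^i$ is a martingale because $\E Z=0$. The Cauchy--Schwarz inequality for the drift, and Doob's inequality with It\^o's isometry for the two stochastic integrals, give
\begin{equation}\label{eq:ito}
\E\sup_{s\le t}|\I^i[H](s)|^2\le C\int_0^t\E|H(s)|^2\,ds,
\end{equation}
with $C=3\big(T\|\beta\|_\infty^2+8\|\sigma\|_\infty^2+4\lambda\|\gamma\|_\infty^2\E|Z|^2\big)$.

\subsection{Implementation}\label{sec:euler}

Let $h=T/n$ and $\kappa(t)=h\lfloor t/h\rfloor$. Define $\I^i_h$ as $\I^i$, with $\beta,\sigma,\gamma$ replaced by $\beta\circ\kappa,\sigma\circ\kappa,\gamma\circ\kappa$. The Euler scheme for \eqref{eq:ps}, interpolated between the grid points, is
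\begin{equation}\label{eq:eu}
Y^i_N=X^i_N(0)+\I^i_h[(Y^i_N-\bar Y_N)\circ\kappa],\qquad \bar Y_N(t)=m\Big(\frac1N\sum_{j=1}^N\delta_{Y^j_N(t)}\Big).
\end{equation}
Its error will be measured by
\[
\eta(h)=h+\|\beta-\beta\circ\kappa\|_\infty^2+\|\sigma-\sigma\circ\kappa\|_\infty^2+\|\gamma-\gamma\circ\kappa\|_\infty^2 .
\]
We have $\eta(h)\to0$ as $h\to0$, and $\eta(h)\le Ch$ if $\beta,\sigma,\gamma$ are $\frac12$-H\"older. If the coefficients are left unfrozen, as in \cite[Section 4.3]{KST22}, everything below holds with $\I^i_h=\I^i$ and $\eta(h)=h$.

\section{Well-posedness results}\label{sec:wp}

In Section~\ref{sec:key} we prove all the properties of $m$ that we need. In Section~\ref{sec:exist} we check that \eqref{eq:ps} and \eqref{eq:mf} have unique square-integrable solutions.

\subsection{Estimates for the weighted average}\label{sec:key}

The following conditions are in force for the rest of the paper. They are Assumptions 3.3--3.5 of \cite{KST22}. The further condition $f_m>0$ made there is not needed.

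\begin{assumption}\label{as:lip}
For some $K_f>0$ and all $x,y\in\R^d$,
\[
|f(x)-f(y)|\le K_f(1+|x|+|y|)|x-y|.
\]
\end{assumption}

\begin{assumption}\label{as:growth}
For some $K_u,K_l,R>0$,
\[
f(x)-f_m\le K_u(1+|x|^2)\quad\text{for all }x,\qquad f(x)-f_m\ge K_l|x|^2\quad\text{for }|x|\ge R.
\]
\end{assumption}

By Assumption~\ref{as:growth},
\begin{equation}\label{eq:w}
e^{-\alpha K_u(1+|x|^2)}\le w(x)\le e^{-\alpha K_l(|x|^2-R^2)},\qquad x\in\R^d .
\end{equation}
We introduce
\[
\Phi(x)=\big(w(x),\,xw(x),\,|x|\big)\in\R^{d+2},\qquad c(r)=\tfrac12e^{-\alpha K_u(1+4r^2)} .
\]
The averages of $w$ and $xw$ determine $m$. The last component of $\Phi$ serves to control $m$ when the denominator is small.

\begin{lemma}\label{lem:key}
Let $\mu,\nu$ be probability measures on $\R^d$ with finite first moments.
\begin{itemize}
\item[(a)] The function $\Phi$ is globally Lipschitz.
\item[(b)] If $r=\nu(|x|)$, then $\nu(w)\ge c(r)$ and $|m(\nu)|\le C(1+r)$.
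\item[(c)] If $\mu(|x|)\le K$, then, with no restriction on the size of $\nu(|x|)$,
\begin{equation}\label{eq:key}
|m(\nu)-m(\mu)|\le C_K\,|\nu(\Phi)-\mu(\Phi)|.
\end{equation}
\end{itemize}
The constants $C$ and $C_K$ do not depend on $\mu$ or $\nu$.
\end{lemma}

\begin{proof}
(a) By Assumption~\ref{as:lip}, $w$ and $xw$ are locally Lipschitz, and their derivatives are bounded almost everywhere by $C(1+|x|)^2w(x)$. This function is bounded by \eqref{eq:w}.

(b) Markov's inequality gives $\nu(\{|x|\le2r\})\ge\frac12$, so $\nu(w)\ge c(r)$ by \eqref{eq:w}. Let $\rho=\big(R^2+K_u(1+4r^2)/K_l\big)^{1/2}$. For $|x|>\rho$, \eqref{eq:w} gives $w(x)\le2c(r)\le2\nu(w)$. Hence
\[
|x|w(x)\le\rho\,w(x)+2\nu(w)|x|\qquad\text{for all }x.
\]
Integrating against $\nu$ and dividing by $\nu(w)$, we get $|m(\nu)|\le\rho+2r\le C(1+r)$.

(c) Since $\nu(xw)=m(\nu)\nu(w)$ and $\mu(xw)=m(\mu)\mu(w)$,
\begin{equation}\label{eq:ratio}
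\mu(w)\big(m(\nu)-m(\mu)\big)=(\nu-\mu)(xw)-m(\nu)\,(\nu-\mu)(w).
\end{equation}
Put $\Delta=|\nu(\Phi)-\mu(\Phi)|$. Then $\nu(|x|)\le K+\Delta$. Also $|(\nu-\mu)(w)|\le\min(1,\Delta)$, because $0<w\le1$. By (b) and \eqref{eq:ratio},
\[
c(K)\,|m(\nu)-m(\mu)|\le\Delta+C(1+K+\Delta)\min(1,\Delta)\le\big(1+C(2+K)\big)\Delta.\qedhere
\]
\end{proof}

\subsection{Well-posedness of the particle system and the mean-field SDEs}\label{sec:exist}

We use the classical existence theorem for SDEs driven by Wiener and compound Poisson processes (see \cite{GK80} and \cite[Chapter 6]{App09}). If the coefficients are locally Lipschitz and of linear growth in the state, uniformly in time, then there is a unique strong solution. Its supremum over $[0,T]$ has a finite moment of order $p\ge2$ whenever the initial value and the jump sizes do.

For each fixed $N$ this theorem applies to \eqref{eq:ps}, since $w$ is positive and locally Lipschitz and $|\bar X_N|\le\max_j|X^j_N|$. For the mean-field limit we only need the second moments of $X^i_N$ to be finite, and their dependence on $N$ is irrelevant.

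The next statement is known under fourth moments \cite[Theorems 3.5 and 3.6]{KST22}, and without jumps \cite[Theorem 2.3]{GHV23}. We prove it by truncating the denominator of $m$; see \cite{Bal26} for a related truncation argument.

\begin{theorem}\label{thm:wp}
If $\E|X(0)|^2<\infty$, then \eqref{eq:mf} has a unique strong solution, and $\E\sup_{t\le T}|X(t)|^2\le C(1+\E|X(0)|^2)$.
\end{theorem}

\begin{proof}
For $\varepsilon\ge0$, let $m_\varepsilon(\mu)=\mu(xw)/\max(\mu(w),\varepsilon)$, so that $m_0=m$. Suppose that $X$ solves \eqref{eq:mf} with $m_\varepsilon$ in place of $m$. The functions $w>0$ and $xw$ are bounded and continuous, so $t\mapsto m_\varepsilon(\Law_{X(t)})$ is c\`adl\`ag, hence bounded. Thus $X$ solves a linear SDE with bounded coefficients, and $\E\sup_{t\le T}|X(t)|^2<\infty$. As $|m_\varepsilon|\le|m|$, estimate \eqref{eq:ito}, Lemma~\ref{lem:key}(b) and Gr\"onwall's lemma give
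\[
\E\sup_{t\le T}|X(t)|^2\le C(1+\E|X(0)|^2)=:K^2,
\]
with $K$ independent of $\varepsilon$. Therefore $\E w(X(t))\ge c(K)$, and for $\varepsilon=c(K)$ the equations with $m_\varepsilon$ and with $m$ have the same solutions.

For this $\varepsilon$, Lemma~\ref{lem:key}(a) and the boundedness of $xw$ give $|m_\varepsilon(\Law_U)-m_\varepsilon(\Law_V)|\le C_K\E|U-V|$. So the truncated equation is globally Lipschitz, and Picard iteration based on \eqref{eq:ito} gives existence and uniqueness.
\end{proof}

The iteration constructs each $X^i$ as the same function of $(X^i(0),W^i,J^i)$. Hence the processes $X^i$ are i.i.d.

\section{Convergence results}\label{sec:conv}

In Section~\ref{sec:mfl} we prove the main theorem. Section~\ref{sec:num} treats the Euler scheme and is not needed for the main theorem.

\subsection{Convergence to the mean-field limit}\label{sec:mfl}

We first apply \eqref{eq:key} at the mean-field law.

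\begin{lemma}\label{lem:avg}
Let $\E|X(0)|^2<\infty$ and $t\in[0,T]$. For any random vectors $U^1,\dots,U^N$ in $\R^d$,
\[
\E\Big|m\Big(\frac1N\sum_{j=1}^N\delta_{U^j}\Big)-\bar X(t)\Big|^2\le C\max_{j\le N}\E|U^j-X^j(t)|^2+\frac CN .
\]
\end{lemma}

\begin{proof}
Use \eqref{eq:key} with $\nu=\frac1N\sum_j\delta_{U^j}$, $\mu=\Law_{X(t)}$ and $K=\sup_{s\le T}\E|X(s)|$. This $K$ is finite, non-random and independent of $N$. Therefore, at every sample point,
\[
|m(\nu)-\bar X(t)|\le\frac CN\sum_{j=1}^N\big|\Phi(U^j)-\Phi(X^j(t))\big|+C\,\Big|\frac1N\sum_{j=1}^N\Phi(X^j(t))-\E\Phi(X(t))\Big| .
\]
Since $\Phi$ is Lipschitz, the mean square of the first term is at most $C\max_j\E|U^j-X^j(t)|^2$. Since the $X^j(t)$ are i.i.d., the mean square of the second term is at most
\[
\frac CN\,\E|\Phi(X(t))-\Phi(0)|^2\le\frac CN\,\E|X(t)|^2\le\frac CN.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
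Suppose that Assumptions~\ref{as:lip} and \ref{as:growth} hold, that $\E Z=0$ and $\E|Z|^2<\infty$, and that the initial positions $X^i_N(0)=X^i(0)$ are i.i.d.\ with $\E|X(0)|^2<\infty$. Then, for every $N\ge1$, the solutions of \eqref{eq:ps} and \eqref{eq:mf} satisfy
\[
\max_{i\le N}\E\sup_{t\le T}|X^i_N(t)-X^i(t)|^2\le\frac CN .
\]
In particular, \eqref{eq:kst} holds.
\end{theorem}

\begin{proof}
Let $D(t)=\max_{i\le N}\E\sup_{s\le t}|X^i_N(s)-X^i(s)|^2$, which is finite by Section~\ref{sec:exist}. Subtracting \eqref{eq:mf} from \eqref{eq:ps} gives
\[
X^i_N-X^i=\I^i\big[(X^i_N-X^i)-(\bar X_N-\bar X)\big].
\]
By \eqref{eq:ito}, and then by Lemma~\ref{lem:avg} with $U^j=X^j_N(s)$,
\[
D(t)\le C\int_0^t\big(D(s)+\E|\bar X_N(s)-\bar X(s)|^2\big)\,ds\le C\int_0^tD(s)\,ds+\frac CN .
\]
Gr\"onwall's lemma gives $D(T)\le C/N$.
\end{proof}

\begin{remark}
Since $\Phi$ is Lipschitz, \eqref{eq:key} implies the Wasserstein bound $|m(\nu)-m(\mu)|\le C_K\mathcal W_1(\mu,\nu)$, which is \cite[Corollary 3.3]{GHV23} for the present class of $f$. Using that bound in Lemma~\ref{lem:avg} would leave the Wasserstein distance between an i.i.d.\ sample and its law, whose rate of decay deteriorates with $d$. The reduction to finitely many averages is what makes the sampling error a variance.
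\end{remark}

\subsection{Convergence of the Euler scheme}\label{sec:num}

Here we need \eqref{eq:ito} in a more general form. If $p\ge2$ and $\E|Z|^p<\infty$, Kunita's inequality \cite[Theorem 4.4.23]{App09} gives, for predictable $G$,
\[
\E\sup_{s\le t}\Big|\int_0^s\diag(G(u))\,dJ^i(u)\Big|^p\le C\,\E\Big(\int_0^t|G(s)|^2ds\Big)^{p/2}+C\,\E\int_0^t|G(s)|^pds .
\]
Together with the Burkholder--Davis--Gundy and H\"older inequalities, this yields, for every stopping time $\tau$,
\begin{equation}\label{eq:itop}
\E\sup_{s\le t\wedge\tau}|\I^i[H](s)|^p\le C\int_0^t\E\big(\mathbf 1_{\{s<\tau\}}|H(s)|^p\big)\,ds .
\end{equation}
The same bound holds for $\I^i_h$. Moreover, the form of the constant in \eqref{eq:ito} shows that $\I^i_h-\I^i$ satisfies \eqref{eq:ito} with constant $C\eta(h)$.

\begin{lemma}\label{lem:mom}
Let $p\ge2$, $\E|Z|^p<\infty$ and $\sup_N\max_{i\le N}\E|X^i_N(0)|^p<\infty$. Then
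\[
\E\sup_{t\le T}\big(|X^i_N(t)|^p+|Y^i_N(t)|^p+|\bar Y_N(t)|^p\big)\le C,\qquad \E|Y^i_N(t)-Y^i_N(\kappa(t))|^2\le Ch .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:key}(b) and Jensen's inequality give $|\bar Y_N|^p\le C\big(1+\frac1N\sum_j|Y^j_N|^p\big)$. The function $Q(t)=\max_i\E\sup_{s\le t}|Y^i_N(s)|^p$ is finite, by induction over the time steps. By \eqref{eq:itop} it satisfies $Q(t)\le C+C\int_0^tQ(s)\,ds$. Gr\"onwall's lemma gives the bounds for $Y^i_N$ and $\bar Y_N$. The same argument applies to $X^i_N$, whose moments are finite by Section~\ref{sec:exist}. The last bound follows from \eqref{eq:ito} for $\I^i_h$ on the interval $[\kappa(t),t]$.
\end{proof}

Part (a) of the next theorem repeats the proof of Theorem~\ref{thm:main}. For constant coefficients and no jumps, this rate is obtained in \cite[Theorem 2.4]{BRV25} under six moments. In part (b) the initial positions need not be independent, so no deterministic law is available for comparison. There we use the localization of \cite{HMS02}, as \cite{KST22} does, although by \eqref{eq:key} the stopping time need only involve one of the two systems.

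\begin{theorem}\label{thm:euler}
Suppose that Assumptions~\ref{as:lip} and \ref{as:growth} hold.
\begin{itemize}
\item[(a)] Under the hypotheses of Theorem~\ref{thm:main},
\[
\max_{i\le N}\E\sup_{t\le T}|Y^i_N(t)-X^i(t)|^2\le C\Big(\eta(h)+\frac1N\Big).
\]
\item[(b)] If $\E|Z|^4<\infty$ and $\sup_N\max_{i\le N}\E|X^i_N(0)|^4<\infty$, then
\[
\lim_{h\to0}\,\sup_{N\ge1}\,\max_{i\le N}\E\sup_{t\le T}|Y^i_N(t)-X^i_N(t)|^2=0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $(V^i,\bar V)$ stand for $(X^i,\bar X)$ in (a) and for $(X^i_N,\bar X_N)$ in (b). By \eqref{eq:eu},
\[
Y^i_N-V^i=\I^i\big[(Y^i_N\circ\kappa-V^i)-(\bar Y_N\circ\kappa-\bar V)\big]+(\I^i_h-\I^i)\big[(Y^i_N-\bar Y_N)\circ\kappa\big].
\]
For a stopping time $\tau$, let $D(t)=\max_i\E\sup_{s\le t\wedge\tau}|Y^i_N(s)-V^i(s)|^2$, which is finite. By Lemma~\ref{lem:mom},
\begin{equation}\label{eq:e1}
\max_{j\le N}\E\big(\mathbf 1_{\{s<\tau\}}|Y^j_N(\kappa(s))-V^j(s)|^2\big)\le2D(s)+Ch .
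\end{equation}
Hence \eqref{eq:itop}, the bound on $\I^i_h-\I^i$ and Lemma~\ref{lem:mom} give
\begin{equation}\label{eq:e2}
D(t)\le C\eta(h)+C\int_0^t\Big(D(s)+\E\big(\mathbf 1_{\{s<\tau\}}|\bar Y_N(\kappa(s))-\bar V(s)|^2\big)\Big)ds .
\end{equation}

(a) Take $\tau=\infty$. By Lemma~\ref{lem:avg} with $U^j=Y^j_N(\kappa(s))$ and by \eqref{eq:e1}, the expectation in \eqref{eq:e2} is at most $C(D(s)+h+1/N)$. Gr\"onwall's lemma gives the claim.

(b) Fix $K>0$ and take $\tau=\inf\{t\in[0,T]:\frac1N\sum_j|X^j_N(t)|>K\}$, with $\inf\emptyset=\infty$. For $s<\tau$, Lemma~\ref{lem:key}(a),(c) with $\mu=\frac1N\sum_j\delta_{X^j_N(s)}$ gives
\[
|\bar Y_N(\kappa(s))-\bar X_N(s)|^2\le\frac{C_K}N\sum_{j=1}^N|Y^j_N(\kappa(s))-X^j_N(s)|^2 .
\]
So \eqref{eq:e1}, \eqref{eq:e2} and Gr\"onwall's lemma yield $D(T)\le C_K\eta(h)$. Lemma~\ref{lem:mom} with $p=4$ and Markov's inequality give $\mathbb P(\tau\le T)\le CK^{-4}$. By the Cauchy--Schwarz inequality and the same lemma,
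\[
\E\sup_{t\le T}|Y^i_N(t)-X^i_N(t)|^2\le D(T)+C\,\mathbb P(\tau\le T)^{1/2}\le C_K\eta(h)+CK^{-2}.
\]
The right-hand side does not depend on $i$ or $N$. Let $h\to0$ and then $K\to\infty$.
\end{proof}

\begin{remark}
Because the convergence in (b) is uniform in $N$, the error vanishes whichever of $h\to0$ and $N\to\infty$ is taken first, an inner limit in $N$ being read as an upper limit. This is \cite[Theorem 4.10]{KST22}.
\end{remark}

\section{Concluding remarks}

The weighted average is not globally Lipschitz, but it satisfies a global Lipschitz bound relative to any fixed measure, in terms of finitely many averages. The coupling argument needs nothing more, so the mean-field limit of CBO can be proved in the same way as for globally Lipschitz coefficients. The noise entered the proof of Theorem~\ref{thm:main} only through \eqref{eq:ito}, which is why the jumps required no separate treatment.

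Our constants grow rapidly with $\alpha$ and $T$, and we make no claim of uniformity in time; for such results without jumps, see \cite{GHKV25}. Lemma~\ref{lem:key}(b) uses that the upper and lower bounds on $f$ grow at the same rate. Objective functions without this property would need a further argument.

\end{document}
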